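# Greedy Coordinate Descent from Function Values: Optimal Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gauss–Southwell rule moves the coordinate with the largest partial derivative. With function values only, finding that coordinate seems to take $p$ evaluations in dimension $p$. We show that for smooth non-convex objectives, with no sparsity assumption, the worst-case amortized price is $p^{1/4}$ up to logarithms. More generally, for every $q\in(2,\infty]$, we reach $\|\nabla f\|_q\le\varepsilon$ with $\tilde O(\min\{p^{\alpha}\varepsilon^{-2},\varepsilon^{-2\beta}\})$ evaluations, where
$$\alpha=\max\Big\{\frac2q,\frac{q}{4q-6}\Big\},\qquad \beta=\max\Big\{\frac{q}{q-2},\frac32+\frac1{q-2}\Big\}.$$
Lower bounds against all randomized algorithms show that both exponents are optimal for every $q$. For $q\ge5$, sampling noise adds only a dimension-free term.

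**Keywords:** zeroth-order optimization, coordinate descent, Gauss–Southwell rule, oracle complexity.

## 1. Introduction

The efficiency of coordinate descent depends on how coordinates are chosen. Uniform sampling needs no information. The Gauss–Southwell rule can divide the number of steps by as much as the dimension (Nutini et al., 2015), but it asks for the whole gradient. When only function values are available, a gradient in $\mathbb R^p$ costs $p$ evaluations and the saving disappears.

Leluc and Portier (2022) look for a method with both advantages. They study stochastic coordinate gradient descent (SCGD),
$$\theta_{t+1}=\theta_t-\gamma_{t+1}\,g_t^{(\zeta_{t+1})}e_{\zeta_{t+1}},\tag{1}$$
where $g_t$ estimates $\nabla f(\theta_t)$ and $\zeta_{t+1}$ is a random coordinate. Their algorithm MUSKETEER learns the law of $\zeta_{t+1}$ so as to imitate the greedy rule, and it saves function queries in their experiments. Their rate, however, depends on the policy only through its smallest probability, so it is best for uniform sampling. This leaves a basic question: how many function values does a greedy step really cost?

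Let $f$ be $L$-smooth with initial gap $\Delta$, and put $N=L\Delta/\varepsilon^2$. The greedy rule reaches $\|\nabla f\|_\infty\le\varepsilon$ within $2N$ steps, hence with $O(pN)$ evaluations. We ask how far this count can be reduced, for this criterion and for all $\ell_q$ norms with $q>2$.

**Contributions.**

*(i) (Upper bound)* We introduce ATHOS, for *Anchored Tracking with Held OffSets*. It needs $\tilde O(\min\{p^\alpha N,N^\beta\})$ exact evaluations. For $q=\infty$ and gradient noise of variance $\sigma^2$, the count is
$$\tilde O\big(\min\{p^{1/4}N,\;N^{3/2}\}+N\sigma^2/\varepsilon^2\big).$$

*(ii) (Lower bounds)* Neither $\alpha$ nor $\beta$ can be reduced, even with exact values and unrestricted queries. Moreover, every sampling policy in (1) needs $\Omega(pN)$ iterations when $N\le p$.

**Related work.** Gaussian smoothing gives $O(pN(1+\sigma^2/\varepsilon^2))$ evaluations for $q=2$ (Ghadimi and Lan, 2013; Nesterov and Spokoiny, 2017). Xia and Yuan (2026) prove that $\Omega(pN)$ exact values are necessary for $q=2$ in high dimension. For $q>2$ we know of no better published upper bound without further assumptions. Logarithmic dependence on $p$ is known for sparse or approximately sparse gradients (Wang et al., 2018; Qiu and Tong, 2024). For convex objectives, $\ell_1$ geometry reduces the dependence on $p$ (Gorbunov et al., 2022; Dorn et al., 2026). Xie et al. (2024) use the criterion $\|\nabla f\|_\infty$ with first-order oracles, and Acharya et al. (2021) prove limits on adaptive coordinate sampling for convex problems.

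Several tools are borrowed. Estimating a vector in $\ell_\infty$ at a cost set by its Euclidean norm goes back to Charikar et al. (2002). Nested gradient differences come from variance reduction (Fang et al., 2018; Zhou et al., 2018). Hidden chains are due to Carmon et al. (2020), and Xia and Yuan (2026) also gate a chain by estimation problems. Our bound on locating hidden coordinates adapts Arias-Castro et al. (2013). The new ingredients are the held offset of Section 4 and the slowly switched masks of Appendix A.4.

**Outline.** Section 2 sets up the model, Section 3 states the results and Section 4 describes the algorithm. The proofs are in the appendix.

## 2. Mathematical Background

### 2.1 Notation and problem set-up

**Notation.** The Euclidean norm is $\|\cdot\|$, the canonical basis is $(e_k)$, and $u^{(k)}$ is the $k$-th coordinate of $u$. We fix $q\in(2,\infty]$ and put $\kappa=2/(q-2)$, so that
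$$\alpha=\max\Big\{\frac{\kappa}{1+\kappa},\frac{1+\kappa}{4+\kappa}\Big\},\qquad\beta=\max\Big\{1+\kappa,\frac{3+\kappa}2\Big\}.$$
Constants $C$ depend at most on $q$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(2pN/\delta)$, where $\delta$ is the failure probability.

**Assumption 1 (Smoothness and gap).** The gradient of $f:\mathbb R^p\to\mathbb R$ is $L$-Lipschitz for $\|\cdot\|$, and $f(\theta_0)-\inf f\le\Delta$.

**Assumption 2 (Two-point oracle).** We have $f=\mathbb Ef(\cdot,\xi)$, and each fresh sample $f(\cdot,\xi)$ may be evaluated at two points. Its gradient is unbiased, with $\mathbb E\|\nabla f(\theta,\xi)-\nabla f(\theta)\|^2\le\sigma^2$, and is $\bar L$-Lipschitz for some known $\bar L<\infty$.

The constant $\bar L$ only serves to choose finite-difference steps. Exact values correspond to $f(\cdot,\xi)=f$.

**Definition 1 (Complexity).** $T_q(p,N)$ is the least number of exact evaluations with which some randomized algorithm outputs $\hat\theta$ satisfying $\|\nabla f(\hat\theta)\|_q\le\varepsilon$, with probability at least $2/3$, for every $f$ obeying Assumption 1.

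Replacing $f$ by $L\varepsilon^{-2}f(\varepsilon\,\cdot/L)$ shows that $L,\Delta,\varepsilon$ matter only through $N$. We assume $N\ge1$. In Sections 2.2 and 4 and in their proofs, we normalize $L=\varepsilon=1$, so that $\sigma$ stands for $\sigma/\varepsilon$.

### 2.2 Gradient estimates

Let $d=\nabla f(x)-\nabla f(x')$. We allow $x'=\varnothing$, whose gradient is zero by convention. A *probe* in direction $u$ is the finite difference $h^{-1}[f(x+hu,\xi)-f(x,\xi)]$ minus the same quantity at $x'$, computed with a fresh sample. Put $\ell=C_0\log(2pN/\delta)$ with $C_0$ large.

**Read$(x,x',r,\nu)$.** Set $v^2=r^2+2\sigma^2$ and $n=\lceil C\ell^2v^2/\nu^2\rceil$. Draw independent $u_0,\dots,u_n\sim\mathcal N(0,I_p)$. For $1\le i\le n$, let $b_i$ be the probe in direction $u_i$, clipped to $[-v\sqrt n,v\sqrt n]$. Return
$$\hat d=\frac1n\sum_{i=1}^nb_iu_i+\Big(\nu^2-\frac{\|b\|^2}{n^2}\Big)_+^{1/2}u_0 .$$

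**Test$(x,x',r)$.** For each of $\lceil C\ell\rceil$ standard Gaussian directions, average $\lceil C(1+\sigma^2)\rceil$ probes. Answer *far* if the median absolute average exceeds $r/4$, and *near* otherwise.

**Proposition 1 (Gaussian readout).** For small enough steps $h$, the following hold.

(a) If $\|d\|\le r$, then $\hat d=d+\nu z+\rho$ on an enlarged probability space. Here $z\sim\mathcal N(0,I_p)$ is independent of the past, and $\|\rho\|\le\nu$ with probability at least $1-3e^{-\ell}$.

(b) If $r\ge1$, then with probability at least $1-e^{-\ell}$, *near* implies $\|d\|\le r$ and *far* implies $\|d\|\ge r/8$.

The term in $u_0$ makes the law of the noise independent of $d$. The analysis relies on this.

### 2.3 Coordinate sampling policies

The probes above are dense. Sampling one partial derivative at a time cannot replace them.

**Proposition 2 (Limits of coordinate sampling).** Let $C\le N\le p$. Run (1) with exact partial derivatives, choosing $\zeta_{t+1}$ and $\gamma_{t+1}$ by any randomized rule based on the derivatives observed so far. For some $f$ obeying Assumption 1, with probability at least $1/2$, the first $pN/C$ iterates all satisfy $\|\nabla f\|_\infty>\varepsilon$.

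## 3. Main Theoretical Results

**Theorem 1 (Upper bound).** Suppose that Assumptions 1 and 2 hold, and that $\sigma=0$ or $q\ge5$. With probability at least $1-\delta$, ATHOS returns $\hat\theta$ with $\|\nabla f(\hat\theta)\|_q\le\varepsilon$ after
$$\tilde O\big(\min\{p^\alpha N,\;N^\beta\}+N\sigma^2/\varepsilon^2\big)$$
evaluations.

**Theorem 2 (Lower bound).** If $\min\{p,N\}$ is large enough, then
$$T_q(p,N)=\tilde\Omega\Big(\min\big\{N^{1/2},\,p^{1/(4+\kappa)}\big\}^{3+\kappa}+\min\big\{N^{1+\kappa},\,p\big\}\Big).$$

Taking $p\asymp N^{2+\kappa/2}$ and $p\asymp N^{1+\kappa}$ in Theorem 2 gives the two branches of each exponent.

**Corollary 3 (Optimal exponents).** The bound $T_q(p,N)=\tilde O(p^aN)$ holds for all $p,N$ if and only if $a\ge\alpha$. Moreover, $T_q(p,N)=\tilde\Theta(N^\beta)$ when $N$ is large and $p\ge N^{\max\{1+\kappa,\,2+\kappa/2\}}$.

| Norm | $\alpha$ | $\beta$ |
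|---|---|---|
| $2<q\le4$ | $2/q$ | $q/(q-2)$ |
| $4\le q\le6$ | $2/q$ | $3/2+1/(q-2)$ |
| $6\le q<\infty$ | $q/(4q-6)$ | $3/2+1/(q-2)$ |
| $q=\infty$ | $1/4$ | $3/2$ |

**Remark 1 (Noise).** The term $N\sigma^2/\varepsilon^2=L\Delta\sigma^2/\varepsilon^4$ is the usual count of full stochastic gradients for SGD (Ghadimi and Lan, 2013). Here it counts scalar evaluations.

**Remark 2 (Linear rates).** Suppose that $\|\nabla f\|_\infty^2\ge2\mu_1(f-\inf f)$, the inequality behind the linear rate of the greedy rule. Taking $\varepsilon^2=\mu_1\Delta$ and restarting, each halving of the gap costs $\tilde O(p^{1/4}L/\mu_1)$ exact evaluations.

**Remark 3 (Scope).** Corollary 3 settles two exponents, but not $T_q$ at every pair $(p,N)$. For $q=\infty$, the bounds match when $N\le\sqrt p$, and we do not know whether $p^{1/4}N$ remains necessary for much larger $N$. The constant $L$ is the global one, not the coordinate-wise one. We count evaluations in exact arithmetic and have not optimized the logarithms.

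## 4. ATHOS Algorithm

The algorithm alternates between two phases.

**Tracking phase.** We keep past iterates $x_0,\dots,x_J$, called *anchors*. The anchor $x_j$ is reset when the gradient has drifted from $\nabla f(x_j)$ by about $r_j=2^j$. At high levels, the estimated gradient differences are also *held*: a multiple of each is subtracted from the iterate until the next reset replaces it.

**Greedy phase.** We sum estimated differences to approximate the gradient. We then look for $s$ coordinates of size about $s^{-1/q}$, trying $s=1,2,4,\dots$, and move them.

Let $J$ be the least integer with $r_J^2\ge2N$. Put $V=p^\alpha$. Put $R=(p/V)^{1/3}$ if $p^\alpha N\le N^\beta$, and $R=\infty$ otherwise. A level $j\in\{0,\dots,J\}$ is held if $r_j\ge R$, and then
$$\eta_j=\ell^{-3}\min\{1,r_j^2/R^3\},\qquad \nu_j^2=\ell^{-10}/(V\eta_j).$$
On the other levels $\eta_j=0$. Set
$$w_j=\eta_0+\dots+\eta_j,\qquad a_s=s^{-1/q}/\ell,\qquad E_s=sa_s^2 .$$
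Let $\mathcal S$ be the set of powers of two $s\le p$ with $E_s\le r_{J+1}^2$. By convention, $x_{-1}$ is the current iterate $\theta$ and $x_{J+1}=\varnothing$.

**ATHOS**

1. Set $y=\theta=\theta_0$ and run Refresh$(J)$.
2. Run Test$(\theta,x_j,r_j)$ for $j=0,\dots,J$.
3. If some level answers *far*, run Refresh$(i)$ for the largest such level $i$. Otherwise run Greedy. Go to step 2.

**Refresh$(i)$**

1. Set $x_j=\theta$ for $0\le j\le i$.
2. For the held levels $j\le i$, in decreasing order, set $\hat d_j=\mathrm{Read}(x_j,x_{j+1},r_{j+1},\nu_j)$.
3. Set $\theta=y-\sum_{j\text{ held}}w_j\hat d_j$.

**Greedy.** For $s\in\mathcal S$ in increasing order:

1. Form $G=\sum_{j=-1}^J\mathrm{Read}(x_j,x_{j+1},r_{j+1},a_s/\ell^2)$. For $j\ge0$, the term indexed by $(s,j)$ is stored and reused until $x_j$ is reset.
2. If at least $s$ entries satisfy $|G^{(k)}|\ge a_s$, take the $s$ largest. Subtract $\frac{a_s}2\operatorname{sign}(G^{(k)})$ from these coordinates of both $y$ and $\theta$, and return.

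If no $s$ produces a step, stop and output $\theta$.

**Remark 4 (Heuristic for $q=\infty$).** In $r$ greedy steps the gradient can drift by $r$, and reading the drift costs $r^2$. The price is therefore $r\lesssim\sqrt N$ per step. Offsetting the iterate by $-\eta\hat d$ recovers a decrease $\eta r^2$, which caps the price at $1/\eta$. The offset carries noise of norm $\eta\sqrt p$. This noise is replaced rather than accumulated, and its law is fixed, so its cost is paid only once. It need only be smaller than the drift, and $\eta\sqrt p=r=1/\eta$ gives $r=p^{1/4}$.

## Appendix A. Technical Proofs

Notation introduced in a subsection is local to it.

### A.1 Proof of Proposition 1

Up to an error $\bar Lh\|u\|^2$, a probe equals $\langle u,D\rangle$, where $D$ is independent of $u$, $\mathbb ED=d$ and $\mathbb E\|D-d\|^2\le2\sigma^2$.

*(a)* Given the directions, $\hat d$ is uniformly continuous in the probes. We choose $h$ so that finite differences change $\hat d$ by at most $\nu/2$, and we analyze exact probes.

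Write $D_i=\|D_i\|o_i$ with $\|o_i\|=1$, and put $\gamma_i=\langle u_i,o_i\rangle$. Let $\gamma_i'$ be auxiliary standard Gaussians. The vectors $u_i'=u_i+(\gamma_i'-\gamma_i)o_i$ are independent standard Gaussians, independent of $b$. Hence
$$z=\frac{n^{-1}\sum_ib_iu_i'+(\nu^2-\|b\|^2/n^2)_+^{1/2}u_0}{\max\{\nu,\|b\|/n\}}$$
is standard Gaussian given the past.

The variables $b_i^2/(nv^2)$ are independent, lie in $[0,1]$ and have total mean at most $1$. Thus $\mathbb E\exp(\|b\|^2/(nv^2))\le e^2$, and $\|b\|\le n\nu$ with probability at least $1-e^{-\ell}$. In that case
$$\rho=\frac1n\sum_iX_i-d,\qquad X_i=b_i(\gamma_i-\gamma_i')o_i .$$

Put $B=v\sqrt n$. Clipping changes $\|D_i\|\gamma_i$ by at most $\|D_i\|^2\gamma_i^2/B$, so $\|\mathbb EX_i-d\|\le2v/\sqrt n$. Also $\mathbb E\|X_i\|^t\le t!\,C^tv^2B^{t-2}$ for all integers $t\ge2$. Under this moment condition, Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986) gives
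$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|\le C(v\sqrt{n\ell}+B\ell)$$
with probability at least $1-2e^{-\ell}$. Therefore $\|\rho\|\le Cv\ell/\sqrt n\le\nu/2$.

*(b)* By Chebyshev's inequality, each average is within $1/8$ of $\langle u,d\rangle$ with probability at least $0.99$. A standard Gaussian $\gamma$ satisfies $\mathbb P(|\gamma|<1/2)<0.39$ and $\mathbb P(|\gamma|>1)<0.32$. By Hoeffding's inequality, the median lies in $[\|d\|/2-r/8,\ \|d\|+r/8]$ with the stated probability. ∎

### A.2 Proof of Proposition 2

Carmon et al. (2020) construct a function $F$ on $\mathbb R^n$ with the following properties (see Arjevani et al., 2023, Lemma 2).

- It is $152$-smooth and $F(0)-\inf F\le12n$.
- If $x^{(i)}=0$ for all $i\ge l$, then $\partial_iF(x)=0$ for all $i>l$.
- If $x^{(n)}=0$, then $\|\nabla F(x)\|_\infty>1$.

Take $n=\lfloor N/1824\rfloor$, place the variables at random distinct positions in $\mathbb R^p$, and start from $0$. Say that variable $l$ is *found* when its position is first sampled after variable $l-1$ has been found. Until then, the variables $i\ge l$ stay at zero, and all positions other than those of the first $l$ variables return zero.

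When variable $l-1$ is found, the position of variable $l$ is thus uniform among at least $p/2$ candidates. Finding it takes at least $p/4$ iterations with conditional probability at least $1/2$. For large $n$, with probability at least $1/2$, this happens for at least $n/4$ of the variables. ∎

### A.3 Proof of Theorem 1

**Lemma 4 (Gaussian perturbation).** Let $F$ be $1$-smooth, $Z\sim\mathcal N(0,I_p)$, $x,g\in\mathbb R^p$, $c\ge0$ and $t\ge2$. With probability at least $1-e^{-t}$,
$$\big|F(x-cZ)+c\langle g,Z\rangle-\mathbb EF(x-cZ)\big|\le Cc\sqrt t\,\big(\|\nabla F(x)-g\|+c\sqrt p+c\sqrt t\big).$$

*Proof.* The gradient of $\varphi(z)=F(x-cz)+c\langle g,z\rangle$ has norm at most $c(\|\nabla F(x)-g\|+c\|z\|)$. The Maurey–Pisier inequality (Pisier, 1986) states that $\|\varphi(Z)-\mathbb E\varphi(Z)\|_{L^t}\le C\sqrt t\,\big\|\|\nabla\varphi(Z)\|\big\|_{L^t}$. Apply Markov's inequality. ∎

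**Notation.** Put $g_j=\nabla f(x_j)$ and $g_{J+1}=0$. For held $j$, write
$$\hat d_j=g_j-g_{j+1}+n_j,\qquad n_j=\nu_jz_j+\rho_j,\qquad c_j=w_j\nu_j .$$
On the other levels set $n_j=z_j=\rho_j=0$ and $c_j=0$. Summation by parts gives
$$\theta=y-\sum_j\eta_jg_j-\sum_jw_jn_j .$$
For held $j$ we have $w_j\le\ell\eta_j$, $\eta_jr_j^2\ge\ell^{-3}$ and $p=VR^3$. Hence
$$c_j^2\le\ell^{-8}\eta_j/V,\qquad c_j\le\ell^{-2}\eta_jr_j,\qquad c_j\sqrt{\ell p}\le\ell^{-5}r_j.\tag{2}$$

Define $F_{-1}=f$ and $F_j(x)=\mathbb EF_{j-1}(x-c_jZ)$. These deterministic functions are $1$-smooth, and $\|\nabla F_j-\nabla f\|\le r_j$ by (2). Set
$$\mathcal D_j(x)=F_{j-1}(x-c_jz_j)+c_j\langle g_j,z_j\rangle-F_j(x),$$
$$\theta^j=\theta+\sum_{l\le j}c_lz_l,\qquad\bar\theta^j=y-\sum_l\eta_lg_{\max(l,j)}-\sum_{l>j}w_ln_l .$$
When $\hat d_j$ is read, the points $g_j$ and $\bar\theta^j$ are determined before $z_j$ is drawn. Until the next such read, $\bar\theta^j$ changes only through greedy steps. Let $m_j$ be the number of single-coordinate moves made since the read.

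**The good event.** We require the following during the first $C\ell^4N$ iterations.

(a) All tests, and all reads with a valid radius, satisfy Proposition 1. All reads have $\|z\|_\infty\le2\sqrt\ell$, and all held reads have $|\langle g_j,z_j\rangle|\le2\sqrt\ell\|g_j\|$.

(b) At all times, $\mathcal D_j(\bar\theta^j)$ satisfies Lemma 4 with $t=2\ell(m_j+1)$.

(c) At each refresh of a held level $i$ after initialization, Lemma 4 holds with $F=f$, $x=\theta^i$, $g=\nabla f(\theta)$, $t=\ell$ and $cZ=Z':=\sum_{j\le i}c_jz_j'$. Primes denote values after the refresh.

For (b), at most $(2p\ell)^m\le e^{\ell m}$ displacements consist of $m$ moves. A union bound over $m$ and over these displacements costs at most $e^{-\ell}$ per read. The total failure probability is at most $C\ell^6Ne^{-\ell}\le\delta$.

We work on this event and prove by induction that
$$\|\nabla f(\theta)\|\le r_{J+1},\qquad\|g_j-g_{j+1}\|\le r_{j+1}\quad(0\le j\le J).\tag{3}$$
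The second property follows from the first, because Refresh$(i)$ with $i<J$ is called only when level $i+1$ answers *near*. In particular, all reads have valid radii. The first property holds at $\theta_0$, and will follow afterwards from the potential
$$\Phi=f(\theta)+\sum_j\Big(\frac{\eta_j}2\|g_j\|^2+w_j\langle g_j,n_j\rangle\Big).$$

By (a) and (2), the $j$-th summand is at least $\frac{\eta_j}2\|g_j\|^2-3c_j\sqrt\ell\|g_j\|\ge-5\ell^{-7}$. At initialization all $g_j$ with $j\le J$ equal $\nabla f(\theta_0)$, and $w_J\le1/2$. Smoothness then bounds the initial potential $\Phi_0$. We obtain
$$\Phi\ge f(\theta)-1,\qquad\Phi_0\le f(\theta_0)+\Big\|\sum_jw_jn_j\Big\|^2\le f(\theta_0)+N.\tag{4}$$

**Greedy steps.** By (a), $\|G-\nabla f(\theta)\|_\infty\le\ell\cdot3\sqrt\ell\,a_s/\ell^2\le a_s/2$. A step of size $s$ therefore lowers $f(\theta)$, and hence $\Phi$, by at least $s(a_s^2/4-a_s^2/8)=E_s/8$.

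Suppose that the algorithm stops. For $s\in\mathcal S$, the $s$-th largest entry of $|\nabla f(\theta)|$ is then at most $\frac32a_s$. For the other powers of two $s\le p$, it is at most $r_{J+1}/\sqrt s<a_s$. Splitting the sorted entries into dyadic blocks gives
$$\|\nabla f(\theta)\|_q\le\sum_s\tfrac32s^{1/q}a_s\le1 .$$

**Refreshes.** Refreshing a level that is not held changes neither $\theta$ nor $\Phi$. Let $i$ be held, and put $g=\nabla f(\theta)$ and $\mathcal G=\eta_ir_i^2$. We claim that
$$\Phi'-\Phi\le-\frac{\mathcal G}{256}+\frac{C}{\ell^5V}\sum_{j\le i,\ j\text{ held}}m_j.\tag{5}$$

The tests and (3) give $\|g-g_i\|\ge r_i/8$, and $\|g-g_j\|\le6r_i$ for $j\le i$. The new iterate is $\theta'=\theta^i-Z'-v$, where
$$v=\sum_{j\le i}\eta_j(g-g_j)+\sum_{j\le i}w_j(\rho_j'-\rho_j),\qquad\|v\|\le7\ell\eta_ir_i .$$
Since $\theta^j-c_jz_j=\theta^{j-1}$, the sum $\sum_{j\le i}\mathcal D_j(\theta^j)$ telescopes to $f(\theta)-F_i(\theta^i)+\sum_{j\le i}c_j\langle g_j,z_j\rangle$. Expanding $\Phi'-\Phi$ then yields the identity
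$$\Phi'-\Phi=-\frac12\sum_{j\le i}\eta_j\|g-g_j\|^2+A_0+A_1+A_2-\sum_{j\le i}\mathcal D_j(\theta^j),$$
where
$$A_0=\sum_{j\le i}w_j\langle g-g_j,\rho_j\rangle,\qquad A_1=f(\theta')-f(\theta^i-Z')+\langle g,v\rangle,$$
$$A_2=f(\theta^i-Z')+\langle g,Z'\rangle-F_i(\theta^i).$$

The first sum contributes at most $-\mathcal G/128$. Using (2), the next three terms satisfy
$$A_0\le6r_i\sum_{j\le i}c_j\le C\mathcal G/\ell,$$
$$A_1\le\|v\|\big(\|\theta^i-Z'-\theta\|+\|v\|\big)\le C\mathcal G/\ell,$$
$$A_2\le C\sqrt\ell\,r_i\sum_{j\le i}c_j\le C\mathcal G/\ell .$$
The second line uses smoothness and the third uses (c).

It remains to bound $\mathcal D_j(\theta^j)$ for held $j\le i$. The function $\mathcal D_j$ is Lipschitz with constant $c_j(\|z_j\|+\sqrt p)\le3\ell^{-5}r_j$. Moreover,
$$\|\theta^j-\bar\theta^j\|=\Big\|\sum_{l<j}\eta_l(g_j-g_l)-\sum_{l\le j}w_l\rho_l\Big\|\le3\ell\eta_jr_j .$$
Replacing $\theta^j$ by $\bar\theta^j$ thus costs at most $9\ell^{-4}\mathcal G$.

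Next, $\|\bar\theta^j-\theta\|\le r_j$, so $\|\nabla F_{j-1}(\bar\theta^j)-g_j\|\le8r_i$. By (b), (2) and Young's inequality,
$$\begin{aligned}|\mathcal D_j(\bar\theta^j)|&\le Cc_jr_i\sqrt{\ell(m_j+1)}+Cc_j^2\ell(m_j+1)\\&\le C\ell^{-3/2}\eta_jr_jr_i+\ell^{-2}\eta_jr_i^2+C\ell^3m_jc_j^2/\eta_j .\end{aligned}$$
The first two terms sum over $j$ to at most $C\mathcal G/\ell$. The last is at most $Cm_j/(\ell^5V)$. This proves (5) for $C_0$ large.

**Counting iterations.** A greedy step makes $s=\ell^2s^{2/q}E_s\le\ell^2VE_s$ moves. Each move enters (5) at most once per level, so the step contributes at most $CE_s/\ell^2$ there in total. At all times, therefore,
$$\Phi+\frac1{16}\sum_{\text{greedy steps}}E_s+\frac1{256}\sum_{\text{held refreshes}}\eta_ir_i^2\le\Phi_0 .$$
By (4), $f(\theta)-\inf f\le3N$. Hence $\|\nabla f(\theta)\|^2\le6N\le r_{J+1}^2$, which closes the induction. Both sums are also at most $CN$.

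A greedy step has length $\sqrt{E_s}/2\le\ell E_s$, so the greedy path has length at most $C\ell N$. Consider a refresh at a level $j$ that is not held. Either $x_j$ was last reset at initialization or by a held refresh, or the greedy path has advanced by at least $r_j/8$ since that reset. There are at most $C\ell^3N/R$ held refreshes.

Consequently, $x_j$ is reset $\tilde O(N/\omega(r_j))$ times, where
$$\omega(r)=\begin{cases}r,&r\le R,\\ \min\{r^2,r^4/R^3\},&r\ge R.\end{cases}$$
The same counts show that the algorithm stops within $C\ell^4N$ iterations.

**Counting evaluations.** The tests cost $\tilde O(N(1+\sigma^2))$ in total. A held refresh costs $\tilde O(V\eta_i(r_i^2+\sigma^2))$. Including initialization, these refreshes cost $\tilde O(VN(1+\sigma^2/R^2))$. They occur only when $R<\infty$, and $V\le R^2$ when $q\ge5$.

Now fix $s$ and $j$. Put $E=s^{1-2/q}$ and $r=\max\{r_j,1\}$, so that $s^{2/q}=E^\kappa$. Each visit to scale $s$ ends with a step of size at least $s$, or with termination. The read indexed by $(s,j)$ is thus computed $\tilde O(N/\max\{E,\omega(r)\})$ times. Each computation costs $\tilde O((r^2+\sigma^2)E^\kappa)$.

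The noise contributes $\tilde O(N\sigma^2)$ when $\kappa\le1$. It remains to bound
$$\Lambda=\frac{r^2E^\kappa}{\max\{E,\omega(r)\}} .$$

Suppose first that $R=\infty$. We have $r^2\le CN$ and $E=\tilde O(N)$. If $\kappa\le1$, then $\Lambda\le r^{1+\kappa}$. If $\kappa\ge1$, then $\Lambda\le r^2E^{\kappa-1}$. In both cases $\Lambda=\tilde O(N^{\beta-1})$.

Suppose next that $R<\infty$. For $r\ge R^{3/2}$ we have $\Lambda\le E^\kappa\le p^{2/q}\le V$. For $r\le R^{3/2}$ we have $\omega(r)=\max\{r,r^4/R^3\}$, and there are two cases.

- If $\kappa\le1/2$, then $\Lambda\le r^2\omega(r)^{\kappa-1}\le R^{1+\kappa}=V$.
- If $\kappa\ge1/2$, then $E\le p^{1-2/q}=R^3$, and so $\Lambda\le r^2E^{\kappa-1/2}\omega(r)^{-1/2}\le R^{3\kappa}=V$.

Summing over the at most $\ell^2$ pairs $(s,j)$ completes the proof. ∎

### A.4 Proof of Theorem 2

**The second term.** Take $L=\varepsilon=1$ and $\theta_0=0$. Use only $p'=\lfloor\min\{p,(N/5)^{1+\kappa}\}\rfloor$ coordinates, and let
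$$f(\theta)=\tfrac12\|\theta\|^2-\langle w,\theta\rangle,\qquad w\sim\mathcal N(0,(N/p')I).$$
The gap is at most $N$ with probability $1-o(1)$. Each query is one linear measurement of $w$. After $p'/2$ queries, the component of $w$ in a subspace of dimension at least $p'/2$ still has its prior law. Hence $\|\hat\theta-w\|^2\ge N/4$ with probability $1-o(1)$, and then
$$\|\nabla f(\hat\theta)\|_q^2\ge p'^{\,2/q-1}N/4>1 .$$

**Construction for the first term.** The instance is a chain of $k$ stages. Completing a stage pulls a *clock* over a distance of order $k$. The clock slowly switches on a sparse *key*, together with a dense Gaussian *mask* that hides it. The key opens a *gate* to the next stage. An algorithm could instead stall a clock by correlating its iterate with a mask, so such correlation opens the gate too. We show that both routes are expensive.

Let $k$ be large, and set
$$m=\lceil\log k\rceil+2,\quad M=\lceil k^{1+\kappa}\rceil,\quad a=\sqrt{k/M},\quad n=kM,\quad D=k^2nm^7,\quad b=\lceil Cm\rceil .$$
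Note that $n=k^2/a^2$ and $aM^{1/q}\ge1/2$. The variable $\theta$ consists of $x\in\mathbb R^D$, clocks $y_1,\dots,y_k\in\mathbb R^b$ and links $z_1,\dots,z_{k^2}\in\mathbb R^b$. Link $i$ belongs to stage $t(i)=\lceil i/k\rceil$.

Draw the following independently:

- vectors $v_i$ and $v_t'$, uniform on $\{\pm b^{-1/2}\}^b$;
- masks $u_t\sim\mathcal N(0,I_D/D)$;
- keys $K_t\subset\{1,\dots,D\}$, containing each index independently with probability $M/D$.

Let $W$ be the $k\times D$ matrix with rows $w_t=u_t+\frac a{km^3}\mathbf 1_{K_t}$. By standard Gaussian and binomial tail bounds, the following event $\mathcal E$ has probability $1-o(1)$:
$$\|W\|_{\rm op}\le2,\qquad\frac M2\le|K_t|\le2M,\qquad|u_t^{(j)}|\le\frac a{k^2},\qquad\sum_t|w_t^{(j)}|\le\frac{2a}k .$$
For the last bound, an index lies in $m$ or more keys with probability at most $k^{-2m}$.

Fix a smooth nondecreasing function $\Gamma$, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\phi_v(z)=\langle v,z\rangle/\sqrt{1+\|z\|^2}$ and $h(c)=\Gamma(4c)^m$. Let
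$$\lambda=\sqrt{1+\|x\|^2/k^2},\qquad\bar\theta=(\bar x,\bar y,\bar z)=\theta/\lambda,\qquad\tilde x=a\tanh(\bar x/a),$$
where $\tanh$ acts coordinate-wise. Then $\|\tilde x\|\le\|\bar x\|\le k$. Define
$$s_i=\phi_{v_i}(\bar z_i),\qquad c_t=\phi_{v_t'}(\bar y_t/k),\qquad\tau=W\tilde x,$$
$$\Sigma=1+\sum_th(c_t),\qquad\pi_t=h(c_t)/\Sigma,$$
with the conventions $s_0=1$ and $s_{k^2+1}=c_0=0$. The gate of stage $t$ is
$$G_t=\Gamma\big(\|A_t\tau\|^2\big)+\Gamma\Big(\frac4M\sum_{j\in K_t}\Gamma\big(m^6\bar x^{(j)}/a\big)\Big),\qquad A_t\tau=\Big(\frac{m^2\tau_r}{t-r+1}\Big)_{r\le t}.$$
Let $\gamma_{tk+1}=G_t$ for $1\le t<k$, and $\gamma_i=1$ for the other links. Put
$$P_i=\gamma_i\Gamma(4s_{i-1})+\Gamma(4s_{i+1})+\Gamma(8c_{t(i)}),\qquad B_t=40(c_{t-1}-c_t)+\sum_{r<t}\pi_r .$$
With $C_1=40+162\|\Gamma'\|_\infty$, the objective is given by
$$H(\bar\theta)=-C_1\sum_i(1+s_i)P_i+\sum_i\Gamma(2s_i)B_{t(i)}-k\sum_t\pi_t\tau_t,$$
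$$f(\theta)=\frac12\|z\|^2+\frac1{2k}\|y\|^2+\lambda^2\big(m^2k^2+H(\bar\theta)\big).$$

**Lemma 5 (Regularity).** On $\mathcal E$, we have $f\ge0$ and $f(0)\le2m^2k^2$, and $f$ is $m^C$-smooth. Moreover,
$$\partial_{x^{(j)}}f=\lambda\big(\mu\bar x^{(j)}+\partial_{\bar x^{(j)}}H\big)\quad\text{for some }\mu=\mu(\theta)\in[m^2,3m^2].\tag{6}$$

*Proof.* The first two claims follow from $|H|\le Ck^2$.

Let dots denote derivatives along a unit-speed line, and let $\lesssim$ hide powers of $m$. Say that $U$ has *type* $(U_0,\omega)$ if
$$|U|\lesssim U_0,\qquad|\dot U|\lesssim U_0\omega/\lambda,\qquad|\ddot U|\lesssim U_0\omega^2/\lambda^2 .$$
In a product, the first parameters multiply and the second add. Since $|\dot\lambda|\le1/k$ and $|\ddot\lambda|\le1/(k^2\lambda)$, the second derivative of $\lambda^2U$ is $\lesssim U_0(\omega+1/k)^2$.

The quantities $s_i$, $c_t$ and $\bar x/k$ are projections of $\zeta/\|\zeta\|$, for $\zeta=(\lambda,z_i)$, $(\lambda,y_t/k)$ and $(1,x/k)$ respectively. Thus $s_i$ has type $(1,\omega_i)$ with $\omega_i=\|\dot z_i\|+1/k$, and $\sum_i\omega_i^2\le4$. Likewise $c_t$ has type $(1,1/k)$, while $\|\dot{\bar x}\|\le1/\lambda$ and $\|\ddot{\bar x}\|\le C/(k\lambda^2)$.

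The vector $\ddot{\tilde x}$ is the sum of a vector of Euclidean norm at most $C/(k\lambda^2)$ and a vector of $\ell_1$ norm at most $C/(a\lambda^2)$. On $\mathcal E$ this gives
$$\|\tau\|\le2k,\qquad\|\dot\tau\|\le2/\lambda,\qquad\|\ddot\tau\|\le C/(k\lambda^2).$$

The inequality $\Gamma^{m-2}\le e^2\Gamma^m+1/k$ yields $\sum_th'(c_t)\le Cm\Sigma$ and $\sum_t|h''(c_t)|\le Cm^2\Sigma$. Hence $\|\dot\pi\|_1\lesssim1/(k\lambda)$ and $\|\ddot\pi\|_1\lesssim1/(k\lambda)^2$. So $B_t$ has type $(1,1/k)$, and $k\sum_t\pi_t\tau_t$ has type $(k^2,1/k)$.

The map $\zeta\mapsto\Gamma(\|\zeta\|^2)$ has bounded first and second derivatives, and $a^2M=k$. It follows that $G_t$ has type $(1,\omega_t')$ with $\omega_t'=\lambda\|A_t\dot\tau\|+k^{-1/2}$. As $\sum_t\|A_t\dot\tau\|^2\le2m^4\|\dot\tau\|^2$, we have $\sum_t\omega_t'^2\lesssim1$. Summing over the terms of $H$ gives $|\ddot f|\lesssim1$.

Finally, differentiation gives (6) with
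$$\mu=2m^2+\big(2H-\langle\nabla H,\bar\theta\rangle\big)/k^2 .$$
Under dilation of $\bar\theta$, each $s_i$ and $c_t$ changes at rate at most $1$. The vector $\pi$ changes at rate at most $Cm$ in $\ell_1$, and $\tau$ at rate at most $2k$ in $\ell_2$. The rates of the gates sum to at most $Cm^2k^{3/2}$. Hence $|\langle\nabla H,\bar\theta\rangle|\le Cmk^2$, which gives the range of $\mu$. ∎

**Lemma 6 (Switch).** Let $\|v\|=1$ and $\|z-\varrho\nabla\phi_v(z)\|\le1/20$. If $\varrho\le0$, then $\phi_v(z)\le1/20$. If $\varrho\ge35$, then $\phi_v(z)\ge1/2$.

*Proof.* Put $s=\phi_v(z)$, $R=\sqrt{1+\|z\|^2}$ and $X=\varrho/R$. Taking the inner product with $v$ gives $|sR-X(1-s^2)|\le1/20$, which proves the first claim.

Now let $\varrho\ge35$. Since $\|\nabla\phi_v\|\le1/R$, we have $R\le X+2$, and so $X\ge5$. If $|s|\le1/2$, then $sR-X(1-s^2)\le1-X/4\le-1/4$. If $s<-1/2$, the same expression is below $-1/2$. Both cases are impossible. ∎

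**Lemma 7 (No early stationary point).** On $\mathcal E$, if $\|\nabla f(\theta)\|_q\le m^{-5}$, then $s_{k^2}\ge1/2$.

*Proof.* Regard $H$ as a function of $(s,c,\bar x)$. Then
$$\nabla_{z_i}f=\lambda\big(\bar z_i-\varrho_i\nabla\phi_{v_i}(\bar z_i)\big),\qquad\varrho_i=-\partial_{s_i}H,$$
$$\nabla_{y_r}f=\lambda\big(\bar y_r/k-\varrho_r'\nabla\phi_{v_r'}(\bar y_r/k)\big),\qquad\varrho_r'=-\partial_{c_r}H/k .$$
Since $\lambda\ge1$ and $\sqrt b\,m^{-5}\le1/20$, Lemma 6 applies to every block.

*Links.* We have $\varrho_i\ge C_1P_i-162\|\Gamma'\|_\infty$. Hence $P_i\ge1$ implies $s_i\ge1/2$, and this applies to $i=1$. Let $i^*$ be the largest index with $s_{i^*}\ge1/4$. The second term of $P_i$ gives $s_i\ge1/2$ for all $i<i^*$, by backward induction. The first term then forces $i^*=tk$ for some $t$, and $s_{i^*}\ge1/2$. The third forces $c_r<1/8$, hence $\pi_r=0$, for $r>t$.

Suppose that $t<k$. Then $G_t<1$, and in particular
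$$|\tau_r|\le(t-r+1)/m^2\qquad(r\le t).$$

*Clocks.* Since $\Gamma(2s_i)=\mathbf 1_{i\le tk}$, the last two sums in $H$ total $k(-40c_t+\bar\chi)$, where
$$\bar\chi=\sum_r\pi_r\chi_r,\qquad\chi_r=(t-r)_+-\tau_r .$$
Here $\chi_r\ge1/2$ for $r<t$, and $|\chi_t|\le m^{-2}$. Differentiating gives
$$\varrho_r'\ge40\cdot\mathbf 1_{r=t}-h'(c_r)(\chi_r-\bar\chi)/\Sigma,$$
with equality when $c_r\ge1/8$.

Suppose that some $r<t$ has $h(c_r)>0$, and choose one that maximizes $\chi_r$. Then $c_r>1/8$ and $\chi_r\ge\bar\chi$, so $\varrho_r'\le0$. This contradicts Lemma 6. Therefore $h(c_r)=0$ for all $r\ne t$. It follows that $\varrho_t'\ge40-C/m$, so $c_t\ge1/2$ and $\pi_t=1/2$.

*Key.* The derivative of $\Gamma(\|A_{t'}\tau\|^2)$ in $\tau_r$ is at most $Cm^2/(t'-r+1)$ in absolute value. Thus $\partial_{\tau_r}H=-k\pi_r+O(m^3)$. The second terms of the gates contribute non-positively to $\partial_{\bar x^{(j)}}H$. For $j\in K_t$, the event $\mathcal E$ therefore gives
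$$\partial_{\bar x^{(j)}}H\le\tanh'\Big(\frac{\bar x^{(j)}}a\Big)\Big(-\frac k2w_t^{(j)}+\frac{Cm^3a}k\Big)\le-\frac{0.4\,a}{m^3}\tanh'\Big(\frac{\bar x^{(j)}}a\Big).$$

Let $j\in K_t$ satisfy $\bar x^{(j)}<am^{-6}$. Treating $|\bar x^{(j)}|\le am^{-6}$ and $\bar x^{(j)}<-am^{-6}$ separately in (6), we get $\partial_{x^{(j)}}f\le-am^{-4}$. Since $am^{-4}(M/4)^{1/q}>m^{-5}$, fewer than $M/4$ indices are of this kind. At least $M/4$ indices of $K_t$ thus satisfy $\bar x^{(j)}\ge am^{-6}$. This gives $G_t\ge1$, a contradiction. ∎

**Lemma 8 (Slow progress).** Any algorithm making at most $kn/3$ queries outputs a point with $s_{k^2}\le1/8$, with probability $1-o(1)$.

*Proof.* Fix the random seed, treat the output as a further query, and pad the sequence of queries indefinitely.

Define $f_t$ by keeping only the links $i\le tk$ in $H$, and by setting $s_i=0$ for $i>tk$ and $c_r=0$ for $r>t$. This function does not involve the hidden data of later stages. It involves $u_1,\dots,u_t$ and $K_t$ only through $\tau_1,\dots,\tau_t$. Moreover, $f(\theta)=f_t(\theta)$ whenever
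$$s_i\le\tfrac18\ \ (i>tk),\qquad c_r\le\tfrac1{16}\ \ (r>t),\qquad G_t=0.\tag{7}$$

Simulate the algorithm in phases $t=1,\dots,k-1$. Phase $t$ answers $n$ queries with $f_t$, unless it is *cut*. A cut occurs when a query has $\bar x^{(j)}>am^{-6}/2$ for more than $M/8$ indices $j\in K_t$. That query then passes, unanswered, to the next phase.

*Answered queries satisfy (7).* A query of phase $t$ is independent of the vectors $v_i,v_r'$ of later stages. By Hoeffding's inequality, each condition on $s_i$ or $c_r$ fails with probability at most $e^{-b/512}$. A union bound applies, by the choice of $b$. The second term of $G_t$ vanishes by the cutting rule.

For the first term, fix $r$ and condition on all hidden data except $u_r$. Orthonormalize the vectors $\tilde x$ of the queries answered from phase $r$ onwards, adding an arbitrary new direction when they are dependent. This gives adaptively chosen vectors $o_1,o_2,\dots$, and the variables $\sqrt D\langle u_r,o_l\rangle$ are independent standard Gaussians. With probability $1-o(1)$, all of them, for all $r$, are at most $C\sqrt m$ in absolute value.

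In phase $t\ge r$, the vector $\tilde x$ lies in the span of the first $(t-r+1)n$ directions. On $\mathcal E$, therefore,
$$|\tau_r|\le Ck\sqrt{\frac{(t-r+1)nm}D}+\frac{2Ma^2}{km^3}\le\frac{C\sqrt{t-r+1}}{m^3}.$$
Hence $\|A_t\tau\|^2\le C/m\le1/2$, and $G_t=0$.

*Cuts are rare.* Condition on all hidden data except $(u_t,K_t)$, and run phase $t$ for $n$ queries without cutting. With $o_l$ defined as above, these queries are determined by $Y=(\sqrt D\langle w_t,o_l\rangle)_{l\le n}$.

Fix $j$ and the set $K_t\setminus\{j\}$. Let $\delta_j$ be the total variation distance between the laws of $Y$ given $j\notin K_t$ and given $j\in K_t$. Including $j$ shifts the conditional mean of $Y_l$ by $\sqrt{D/(nm^6)}\,o_l^{(j)}$. By Pinsker's inequality, the chain rule for relative entropy and $\mathbb P(j\notin K_t)\ge1/2$,
$$\sum_j\mathbb E\delta_j^2\le\frac D{2nm^6}\,\mathbb E\sum_{l\le n}\sum_j\big(o_l^{(j)}\big)^2\le\frac D{m^6}.$$

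Given $K_t\setminus\{j\}$, let $\varphi$ be the density of $(\mathbf 1_{j\in K_t},Y)$ with respect to the product of its marginals. We have $\varphi\le D/M$, and $(\varphi-1)_+$ has mean at most $2\delta_jM/D$ under the product law. Also $\varphi\log\varphi\le(\varphi-1)_+(1+\log(D/M))$. Since the memberships in $K_t$ are independent, the mutual information satisfies
$$I(K_t;Y)\le\sum_jI\big(\mathbf 1_{j\in K_t};Y\mid K_t\setminus\{j\}\big)\le\frac{CmM}D\sum_j\mathbb E\delta_j\le\frac{CM}{m^2}.$$

Since $\|\bar x\|\le k$, a query has at most $4m^{12}n$ coordinates above $am^{-6}/2$. If $K_t$ were independent of $Y$, the number of key indices among them would be binomial with mean at most $4m^5M/k^2$. A cut would then have probability at most $ne^{-2M}\le e^{-M}$. The inequality $P(\mathcal A)\le(\mathrm{KL}(P\|Q)+\log2)/\log(1/Q(\mathcal A))$ shows that the true probability of a cut is at most $C/m^2$.

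By Markov's inequality, with probability $1-o(1)$ at most half of the phases are cut. At least $(k-1)n/2>kn/3+1$ queries are then answered. They all satisfy (7), so the simulation coincides with the true run and the output has $s_{k^2}\le1/8$. ∎

**Conclusion.** By Lemmas 5, 7 and 8, every algorithm with at most $kn/3$ queries fails with probability $1-o(1)$ on some instance in $\mathcal E$. These instances have $L=m^C$, $\Delta=2m^2k^2$ and $\varepsilon=m^{-5}$. Padding with unused coordinates, we obtain, for a suitable $C$,
$$T_q(p,N)\ge k^{3+\kappa}/3\qquad\text{whenever}\qquad N\ge k^2m^C,\quad p\ge k^{4+\kappa}m^C .$$
Choosing the largest admissible $k$ proves Theorem 2. ∎

## References

- J. Acharya, C. Canonne, P. Mayekar and H. Tyagi. Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979, 2021.
- E. Arias-Castro, E. Candès and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.
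- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- M. Charikar, K. Chen and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.
- Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 2013.
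- E. Gorbunov, P. Dvurechensky and A. Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. *SIAM Journal on Optimization*, 2022.
- R. Leluc and F. Portier. SGD with coordinate sampling: theory and practice. *Journal of Machine Learning Research*, 2022.
- Y. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 2017.
- J. Nutini, M. Schmidt, I. Laradji, M. Friedlander and H. Koepke. Coordinate descent converges faster with the Gauss-Southwell rule than random selection. *ICML*, 2015.
- I. Pinelis and A. Sakhanenko. Remarks on inequalities for large deviation probabilities. *Theory of Probability and Its Applications*, 1986.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206, 1986.
- R. Qiu and H. Tong. Gradient compressed sensing: a query-efficient gradient estimator for high-dimensional zeroth-order optimization. *ICML*, 2024.
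- Y. Wang, S. Du, S. Balakrishnan and A. Singh. Stochastic zeroth-order optimization in high dimensions. *AISTATS*, 2018.
- Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
- Y. Xie, J. Bi and H. Liu. Stochastic first-order methods with non-smooth and non-Euclidean proximal terms for nonconvex high-dimensional stochastic optimization. arXiv:2406.19475, 2024.
- D. Zhou, P. Xu and Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
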